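# Learning Deep Decoders from Untrimmed Videos: Polynomial-Time Disentanglement with Hierarchical Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrimmed videos show things that persist while their surroundings change. Existing theory explains when such temporal structure determines the latent factors, but it usually leaves the search for a deep encoder to an optimization oracle. We give a polynomial-time algorithm. A video is rendered by an unknown map from independent binary factors, a background process and noise. Each factor can be read from a bounded number of pixels and earlier factors, so the decoder is a circuit of arbitrary depth. The algorithm sees only unlabeled triples, made of two nearby frames and a later one. It returns an encoder that recovers every factor exactly, except on an ε fraction of frames where it abstains. No process needs to be Markov, and the rendering needs no invertibility or genericity. Two lower bounds complement the algorithm. If the videos are trimmed to single shots, learning is cryptographically hard, even with labels for the target factor. If triples are replaced by pairs, a factor can be statistically invisible at every time lag.

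## 1. Introduction

A basic hope of self-supervised learning is that time can take the place of a teacher [2, 3]. Qing et al. [1] pursue it on untrimmed videos. Their framework, HiCo, draws two nearby clips and a third clip from elsewhere in the same video. It asks for *visual consistency* between the first two and a weaker *topical consistency* with the third. In their experiments this makes untrimmed videos more useful than trimmed ones. Their theorem concerns the optimization of a sampling schedule under a Polyak–Łojasiewicz condition. It does not address the main question that the experiments raise: can unlabeled, untrimmed video make a deep representation efficiently learnable when trimmed video cannot?

A natural approach is to grow a network from the pixels upward, keeping the units that behave consistently in time. Two obstacles appear.

- Simple combinations of persistent features are also persistent, so the number of retained units can explode.
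- Finite data cannot separate a correct unit from one that errs rarely. Such errors corrupt the tests on the next layer, and a constant-factor loss per layer is exponential in the depth.

We overcome both obstacles with the sampling pattern of HiCo. The two nearby frames reveal which features change together. The third frame decides which of them is a real factor. Moving the third frame farther away gives a further test, which forces the set of ambiguous frames to be either large or extremely small. One layer cannot cross the gap between these two sizes, so the error returns to the same level after every layer.

The resulting algorithm runs in polynomial time, with an exponent that does not depend on the depth (Theorem 1). Every polynomial-size circuit can be embedded in a decoder of this kind. The same class is intractable from labeled, trimmed videos (Theorem 2), and pairs of frames do not even identify it (Theorem 3). To our knowledge, Theorem 1 is the first polynomial-time guarantee for disentangling unlabeled video with a decoder of unbounded depth.

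## 2. Related Works

**Identifiability from temporal structure.** Nonlinear independent component analysis identifies sources from their temporal dependence [4, 5]. Sparse changes between observations serve the same purpose [6, 7], and we use this idea as well. Recent work treats nuisance variables [8] and sample complexity [9]. These results, like the spectral theory of contrastive learning [10], describe the optimum of an objective. They do not bound the time needed to find it among deep networks.

**Efficient learning of latent dynamics.** Our model contains the binary factorial hidden Markov models [11] that run in continuous time and can be decoded as described above. Spectral algorithms also use three observations or windows [12, 13]. Their cost is polynomial in the number of joint states, which here is at least $2^n$. Algorithms that filter out distractors in control problems [14, 15] use actions and a learning oracle, and also pay for the number of states. Temporal correlations are known to help when labels or the relevant variables are observed [16–19]. In particular, Elbaz et al. [17] give a cryptographic separation between correlated and independent labeled examples, and Bresler et al. [18] test patterns of changes in short time windows.

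**Learning deep hierarchies.** Rivest and Sloan [20] showed that every circuit can be learned if a teacher labels each gate. Their learner keeps all plausible versions of a gate and abstains when they disagree. Our committees are this device. Daniely [21] proves that layerwise SGD learns arbitrarily deep hierarchies, again with labels at all levels. Without labels, Arora et al. [22] learn deep networks whose connections are sparse and random. We use no labels and allow worst-case wiring. The new task is to control the width and the abstention probability when no gate can be compared with the truth.

## 3. Hierarchical Consistency Testing

A frame at time $t\in\mathbb R$ is
$$x_t=G(s_t^1,\dots,s_t^n,\xi_t,\omega_t)\in\{0,1\}^d .$$
Here the $s^i$ are binary *factors*, $\xi$ is the *background* and $\omega$ is noise. The coordinates of $x_t$ are called pixels, but they can be any fixed binary features. Each $s^i$ is an unknown function of $k$ variables among the pixels and $s^1,\dots,s^{i-1}$. The scene changes at rate at most one and decorrelates on a time scale $T$.

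Appendix A.1 states the assumptions and fixes the parameters used below. Among them, $\delta\ll h$ are short lags, $\tau_0$ is an intermediate lag and $H$ is a long lag. The numbers $\gamma,\eta,\theta$ are thresholds. A hat denotes an empirical estimate.

The learner maintains a *network*, which is a list $K_1,\dots,K_L$ of *committees*. A committee $K_j$ is a nonempty ordered set of gates. Each gate is a Boolean function of $k$ inputs chosen among the pixels and $K_1,\dots,K_{j-1}$.

Put $C_0=\{0,1\}^d$. The gates of $K_j$ have domain $C_{j-1}$. Let $C_j\subseteq C_{j-1}$ be the set on which they all agree. Their common value there is the value of $K_j$. The network answers on $C=C_L$ and abstains on its complement $B$. A *candidate* is a gate whose inputs are pixels and existing committees, and its domain is $C$.

### 3.1. Visual Consistency Tests

These tests use nearby frames. For candidates $f,g$, define
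$$U_f=\{x_0,x_h\in C,\ f(x_0)=0,\ f(x_h)=1\},$$
$$J(f,g)=\Pr(U_f\cap U_g),\qquad D(f,g)=\Pr\big(x_0\in C,\ f(x_0)\ne g(x_0)\big).$$

**Noise test.** A gate $f$ fails if $\widehat{\Pr}\big(x_0,x_\delta\in\operatorname{dom}f,\ f(x_0)\neq f(x_\delta)\big)>2\delta$.

**Activity test.** A candidate $f$ fails if $\widehat J(f,f)<\gamma h/2$.

**Isolation test.** A candidate $f$ fails against $g$ if $\widehat D(f,g)>2\eta$ and $\widehat J(f,g)>2\eta h$.

The last test rejects distinct features that change together. It is symmetric in $f$ and $g$, so it is safe only after the imitators of real factors have been removed.

### 3.2. Topical Consistency Tests

These tests add a third frame. Suppose that $f$ is a factor and $g$ copies it in the current scene only. After they change together, $f$ keeps its new value until the factor changes again. The feature $g$ can also lose that value at a scene cut.

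**Persistence test.** Let $u_{f,g}(x,x')=f(x')-f(x)$ if $x,x'\in C$ and $f=g$ at both frames. Let it be $0$ otherwise. Set
$$S(f,g)=\mathbb E\big[u_{f,g}(x_0,x_h)\,\big((f-g)\mathbf 1_C\big)(x_{h+\tau_0})\big].$$
Note that $S(g,f)=-S(f,g)$. A candidate $g$ fails against $f$ if $\widehat S(f,g)>2\theta$.

**Long-range test.** For each frame in $B$, scan the network in order until a gate disagrees with the first gate of its committee. This partitions $B$ into *pieces*, each of which belongs to a pair of disagreeing gates. For a piece $E$, put
$$u_E(x,x')=\mathbf 1_C(x)\mathbf 1_E(x')-\mathbf 1_E(x)\mathbf 1_C(x').$$
For either gate $f$ of this piece and for $\tau\in\{0,h,\dots,H-h\}$, set
$$Y(f,E,\tau)=\mathbb E\big[\mathbf 1\{f(x_0)\ne f(x_h)\}\,u_E(x_0,x_h)\,\mathbf 1_B(x_{h+\tau})\big]-\frac{h\,\Pr(x_h\in E,\ x_{h+\tau}\in B)}{\beta^2(1+\tau)} .$$
Here $\beta$ is a lower bound on the probability of each value of a factor. Both frames lie in the domain of $f$ whenever $u_E\ne0$. The gate $f$ fails if some $\widehat Y(f,E,\tau)>2\theta$.

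This test limits the effect that one change of $f$ can have on abstention in the distant future.

### 3.3. Gradual Growth

Start with the empty network and perform $n$ rounds of the following steps.

1. List all candidates. Discard those that fail the noise test or the activity test.
2. Simultaneously discard all candidates that fail the persistence test against a survivor of Step 1.
3. Simultaneously discard all candidates that fail the isolation test against a survivor of Step 2.
4. Choose a maximal set of survivors, called *leaders*, with pairwise $\widehat D>2\eta$. Assign every other survivor to a leader with $\widehat D\le2\eta$. Append these groups to the network as committees.
5. Run the noise test on every gate of the network. If all pass, run the long-range test. If a gate fails either test, delete it and repeat this step. Whenever a committee becomes empty, remove it and delete the gates that read it, recursively.

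Steps 3 and 4 use the same symmetric estimates. The output features are the remaining committees of the last round.

**Theoretical analysis.** Steps 2 and 3 keep the width bounded, and Step 5 resets the error. The formal statement and its proof are in Appendix A.

**Theorem 1 (Informal).** *From unlabeled triples of frames, the algorithm learns $O(T)$ binary features in time polynomial in $d,n,T$ and $1/\varepsilon$. It abstains with probability at most $\varepsilon$. Each factor equals one of these features on every frame where it does not abstain.*

By the usual bound for finite hypothesis classes, $O(\varepsilon^{-1}\log 2T)$ labeled frames then suffice to select a feature that predicts any desired factor with error $O(\varepsilon)$.

## 4. Ablation Study

We remove two ingredients of the data in turn. Both results hold against all efficient learners, and they are proved in Appendix B.

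**Removing the cuts.** A *trimmed* video is a single shot. The background is drawn from its stationary law and held fixed, while the factors evolve as usual. We call the last factor $s^n$ the *topic*.

**Theorem 2.** *Suppose that one-way functions exist. There is a family of videos satisfying Assumptions 1–4, with $k=5$, $\beta=1/2$ and $T=n\le d$, that has the following property. No polynomial-time learner using trimmed videos outputs, with probability $2/3$ on every member, a topic predictor with error at most $0.49$. This holds even if the shots are arbitrarily long and every frame is labeled with its topic.*

**Removing the third frame.** A *pair learner* sees two frames from each video, at a lag of its choice.

**Theorem 3.** *For every $d$ there are $d$ videos satisfying Assumptions 1–4, with $n=k=1$, $\beta=1/2$ and $T=2$, such that the factor of the $w$-th video is pixel $w$. For every $t$, the law of $(x_0,x_t)$ does not depend on $w$. If $w$ is uniform, a pair learner's list of $m$ features contains one with error below $1/4$ with probability at most $m/d$, whatever the amount of data.*

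On these videos Theorem 1 returns a correct list whose length does not depend on $d$.

## 5. Discussions

**Limitations.** The algorithm shares the sampling pattern of HiCo, but it is a combinatorial search. We prove nothing about SGD on the HiCo loss. The polynomial has a large degree, and the frame rate must exceed the rate of scene changes by a polynomial factor. The factors are independent and binary, and the fan-in is bounded.

We also require the hidden units of the decoder to be factors. Appendix B.1 shows that this requirement cannot simply be dropped. Theorems 2 and 3 show that cuts and a third frame are necessary. We do not prove that the longest lags used by the algorithm are necessary.

**Conclusion.** In this model, consistency across an untrimmed video replaces a teacher who labels every hidden unit. It makes decoders of any depth learnable in polynomial time, and trimming the video destroys this property.

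## References

[1] Z. Qing, S. Zhang, Z. Huang, Y. Xu, X. Wang, M. Tang, C. Gao, R. Jin, N. Sang. Learning from untrimmed videos: Self-supervised video representation learning with hierarchical consistency. CVPR, 2022.

[2] P. Földiák. Learning invariance from transformation sequences. Neural Computation, 1991.

[3] L. Wiskott, T. Sejnowski. Slow feature analysis: Unsupervised learning of invariances. Neural Computation, 2002.

[4] A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.

[5] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. NeurIPS, 2021.

[6] F. Locatello et al. Weakly-supervised disentanglement without compromises. ICML, 2020.

[7] D. Klindt et al. Towards nonlinear disentanglement in natural data with temporal sparse coding. ICLR, 2021.

[8] F. Mikulasch, F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.

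[9] Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850, 2026.

[10] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[11] Z. Ghahramani, M. Jordan. Factorial hidden Markov models. Machine Learning, 1997.

[12] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.

[13] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017.

[14] Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.

[15] A. Levine, P. Stone, A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. ICLR, 2025.

[16] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. JCSS, 2005.

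[17] A. Elbaz, H. Lee, R. Servedio, A. Wan. Separating models of learning from correlated and uncorrelated data. COLT, 2005.

[18] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. IEEE Transactions on Information Theory, 2018.

[19] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237, 2026.

[20] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[21] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[22] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.

[23] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.

[24] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM Journal on Computing, 1999.

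# Appendix

Section A proves Theorem 1. Section B proves the two lower bounds.

## A. Theoretical Analysis of Gradual Growth

### A.1. Preliminary

Let $s^1,\dots,s^n$ and $\xi$ be mutually independent stationary processes. The factors take values in $\{0,1\}$, and $\xi$ takes values in any measurable space. Write $z_t=(s_t^1,\dots,s_t^n,\xi_t)$. The noise variables $\omega_t$ are i.i.d. over distinct times and independent of $z$. The frame is $x_t=G(z_t,\omega_t)$ for an unknown measurable map $G$, and $\mu$ denotes its law. The learner may request up to three frames, at times of its choice, from each of many independent videos.

**Assumption 1 (Visual consistency).** $\Pr\big(G(z_0,\omega_0)\ne G(z_t,\omega_0)\big)\le t$ for all $t>0$.

The noise is held fixed in this condition, so two actual frames may differ however close they are. The constant one fixes the unit of time.

**Assumption 2 (Persistent factors).** For some $\beta\in(0,1/2]$, each factor satisfies $\beta\le\Pr(s_0^i=1)\le1-\beta$. Its autocovariance is nonnegative, nonincreasing and convex on $[0,\infty)$.

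The autocovariance condition holds for two-state Markov processes. It also holds for a factor that is redrawn at the points of any stationary point process.

**Assumption 3 (Mixing).** There is $T\ge1$ such that $\operatorname{Cov}(A(z_0),A(z_t))\le e^{-t/T}\operatorname{Var}A(z_0)$ for all bounded $A$ and all $t\ge T$.

Averaging over the noise gives the same inequality for functions of $(z,\omega)$.

**Assumption 4 (Hierarchical decoder).** For every $i$ there is a Boolean function $\Gamma_i$ of at most $k$ variables, chosen among the pixels and $s^1,\dots,s^{i-1}$, such that $s^i=\Gamma_i(G(z,\omega),s^1,\dots,s^{i-1})$ for all $z,\omega$.

**Parameters.** Let $\varepsilon\in(0,1)$ and set
$$\gamma=\frac{\beta}{8T},\quad \tau_0=\frac\beta4,\quad \kappa=\frac2{\beta^2},\quad M=\Big\lceil\frac{16}\gamma\Big\rceil,\quad N=n\,2^{2^k}(d+nM)^k .$$
Let $H$ be the least integer $H\ge T$ such that
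$$e^{-H/T}\le q/4,\qquad\text{where } q=\tfrac13(1+H)^{-2\kappa}.$$
Finally, set
$$\eta=\min\Big\{\frac\varepsilon3,\frac1{2M^2},\frac q{16N}\Big\},\quad b=\frac{\beta\gamma\eta}8,\quad h=\Big\lceil\frac{96NH}{\beta qb}\Big\rceil^{-1},\quad \theta=\frac{8h^2}\beta,\quad \delta=\frac{h^2}{4N}.$$

For fixed $k$ and $\beta$ we have $H=O(T\log 2T)$. All these parameters and their inverses are polynomially bounded in $d,n,T,1/\varepsilon$. Since $q\le1/3$ and $H\ge T$, we have $h\le\beta\gamma^2\eta/288$. Hence
$$\theta\le\frac{\gamma^2\eta h}{32},\qquad \frac{4h}\beta\le\eta,\qquad \kappa h\le\frac12,\qquad \delta\le\min\Big\{\theta,\ \eta h,\ \frac{\gamma h}4,\ \frac h{4N}\Big\}.\tag{1}$$

**Notation.** Below, $s$ denotes a factor or the complement of a factor. Its autocovariance is $c$, and
$$\Delta(\tau)=c(\tau)-c(\tau+h).$$
For $a\in\{0,1\}$, let $x_t^{[a]}$ be the frame rendered at time $t$ with $s$ set to $a$ and everything else unchanged. These frames are independent of the process $s$, and $x_t=x_t^{[s_t]}$. In particular,
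$$\Pr(x_0^{[0]}\in B)+\Pr(x_0^{[1]}\in B)\le\mu(B)/\beta.\tag{2}$$
A gate is *exact for $s$* if it equals $s$ on every frame $G(z,\omega)$ in its domain.

### A.2. Theoretical Analysis

**Theorem 1 (Formal).** *Fix $k$ and $\beta$, and suppose that Assumptions 1–4 hold. Given $d,n,T,\varepsilon,\zeta$, the algorithm runs in time $\operatorname{poly}(d,n,T,1/\varepsilon,\log(1/\zeta))$. It uses only unlabeled triples that span time $O(T\log2T)$. With probability at least $1-\zeta$, it outputs a polynomial-size encoder with at most $128T/\beta$ binary features and the following properties.*

1. *The encoder abstains with probability at most $\varepsilon$.*
2. *For each $i$, some feature equals $s^i$ on every frame $G(z,\omega)$ where the encoder does not abstain.*
3. *Every feature $v$ is of one of two kinds. Either $v$ equals some fixed factor or its complement with probability at least $1-\varepsilon$, or, for every factor, $v(x_0^{[0]})$ and $v(x_0^{[1]})$ are defined and equal with probability at least $1-\varepsilon$.*

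We first settle the estimation. Stop the algorithm if a round produces $M$ or more leaders. Then it creates at most $N$ gates in total. Steps 1–4 use $O(N^2)$ statistics per round. Step 5 is executed at most $N+n$ times in total, with $O(NH/h)$ statistics each time.

Each statistic is the mean of an efficiently computable function of a triple, bounded by 2 in absolute value. Estimate it from fresh triples. By Hoeffding's inequality and a union bound, polynomially many triples make every estimate accurate to within $\delta$, with probability at least $1-\zeta$. We assume this event from now on.

#### A.2.1. The effect of one change

**Lemma 1.** *We have $\Pr(s_0\ne s_t)\le t$ and $\Delta(0)=\Pr(s_0=0,s_h=1)\le h/2$. Moreover,*
$$\Delta(0)\ge\Delta(\tau_0)\ge\gamma h,\qquad 0\le\Delta(\tau)\le\frac h{1+\tau}\quad(\tau\ge0).$$

*Proof.* By Assumption 4, a frame determines all the factors. Assumption 1 therefore gives the first claim. By stationarity,
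$$c(0)-c(t)=\Pr(s_0=0,s_t=1)=\tfrac12\Pr(s_0\ne s_t)\le t/2 .$$
Convexity gives $\Delta(\tau)\le\Delta(0)\le h/2$ and $\tau\Delta(\tau)\le h\,(c(0)-c(\tau))\le h/4$. Adding these proves the upper bound.

For the lower bound, $c(0)\ge\beta/2$, and $c(T)\le c(0)/2$ by Assumption 3. So
$$c(\tau_0)-c(T)\ge c(0)/2-\tau_0/2\ge\beta/8.$$
Since $\tau_0+h\le T$, convexity gives $\Delta(\tau_0)/h\ge\beta/(8T)=\gamma$. ∎

Consider a moment when all gates of the network, and all candidates still under consideration, have passed the noise test on their current domains. This is the case during Steps 2 and 3, when the leaders are chosen, and whenever the long-range test is run. Let $\Phi(x)$ list the values of these gates in network order, with candidates last. An entry is $\bot$ outside the domain of its gate.

**Lemma 2.** *At such a moment,*
$$\Pr\big(\Phi(x_0)\ne\Phi(x_h)\big)\le2h,\qquad \Pr\big(\Phi(x_0^{[a]})\ne\Phi(x_h^{[a]})\big)\le4h/\beta\quad(a=0,1).\tag{3}$$
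*Let $u(x,x')=-u(x',x)$ depend only on $\Phi(x)$ and $\Phi(x')$. Let $\psi$ be any function of a frame, and suppose that $|u|,|\psi|\le1$. Then, for every $\tau\ge0$,*
$$\Big|\,\mathbb E\big[\mathbf 1\{s_0\ne s_h\}u(x_0,x_h)\psi(x_{h+\tau})\big]-\Delta(\tau)\,\mathbb E\big[u(x_0^{[0]},x_0^{[1]})\big(\psi(x_\tau^{[1]})-\psi(x_\tau^{[0]})\big)\big]\Big|\le\theta.\tag{4}$$

*Proof.* Put $x'=G(z_0,\omega_\delta)$. By Assumption 1, $x'\ne x_\delta$ with probability at most $\delta$. So a gate that passed the noise test is defined at both $x_0$ and $x'$, with different values, with probability at most $4\delta$.

Suppose that $\Phi(x_0)\ne\Phi(x')$, and consider the first entry that differs. Earlier entries determine whether a frame lies in the domain of this gate, so both frames do. Thus redrawing the noise changes $\Phi$ with probability at most $4N\delta\le h$.

Now pass from $G(z_0,\omega_0)$ to $G(z_h,\omega_0)$, and then to $G(z_h,\omega_h)$. Each step changes $\Phi$ with probability at most $h$. This proves the first bound in (3). The second follows from independence, since $\Pr(s_0=s_h=a)\ge\beta-h/2\ge\beta/2$.

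In the first expectation of (4), replace $x_0=x_0^{[s_0]}$ by $x_h^{[s_0]}$. By independence and (3), this changes the expectation by at most
$$2\Pr(s_0\ne s_h)\cdot 4h/\beta\le\theta.$$
By antisymmetry, the new integrand equals
$$(s_h-s_0)\,u(x_h^{[0]},x_h^{[1]})\Big(\psi(x_{h+\tau}^{[0]})+s_{h+\tau}\big(\psi(x_{h+\tau}^{[1]})-\psi(x_{h+\tau}^{[0]})\big)\Big).$$
Average over $s$, using $\mathbb E[s_h-s_0]=0$ and $\mathbb E[(s_h-s_0)s_{h+\tau}]=\Delta(\tau)$. Shifting time by $h$ gives (4). ∎

#### A.2.2. Controlling the width

**Lemma 3.** *Suppose that $\mu(B)\le b$ at the start of a round, and let $f$ be a candidate that is exact for $s$. Then $f$ survives Steps 1–3. Moreover, for every survivor $g$ of Step 2, the number*
$$\alpha=\Pr\big(x_0^{[a]}\in C\text{ and }g(x_0^{[a]})=a\text{ for both }a=0,1\big)$$
*satisfies $\min(\alpha,1-\alpha)\le\eta$.*

*Proof.* **Step 1.** The gate $f$ passes the noise test because $\Pr(s_0\ne s_\delta)\le\delta$. By Lemma 1 and (2),
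$$J(f,f)=\Delta(0)\Pr(x_0^{[0]}\in C,\ x_h^{[1]}\in C)\ge\gamma h(1-b/\beta)\ge3\gamma h/4 .$$
So it passes the activity test.

**Step 2.** Let $g$ be any survivor of Step 1. Let $A_t$ be the indicator of the event defining $\alpha$, taken at time $t$. Let
$$W_t=\sum_{a=0}^1\mathbf 1\{x_t^{[a]}\in C,\ g(x_t^{[a]})\ne a\}.$$
Apply (4) with $u=u_{f,g}$ and $\psi=(f-g)\mathbf 1_C$. Exactness of $f$ gives three facts:

- $u(x_0,x_h)\ne0$ implies $s_0\ne s_h$;
- $u(x_0^{[0]},x_0^{[1]})=A_0$;
- $\psi(x_t^{[1]})-\psi(x_t^{[0]})=W_t$.

Therefore
$$S(f,g)\ge\gamma h\,\mathbb E[A_0W_{\tau_0}]-\theta.\tag{5}$$
In particular $S(g,f)\le\theta$, so $f$ survives Step 2.

Suppose that $g$ also survives. Then $S(f,g)\le3\theta$, so (1) and (5) give $\mathbb E[A_0W_{\tau_0}]\le\gamma\eta/8$. If $A_t=W_t=0$, then one of $x_t^{[0]},x_t^{[1]}$ lies in $B$. By (2),
$$\Pr(A_0=1,A_{\tau_0}=0)\le\gamma\eta/8+b/\beta=\gamma\eta/4.$$
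Let $\ell=\lceil T/\tau_0\rceil\le1/\gamma$. A union bound over $\ell$ consecutive steps gives $\Pr(A_0=1,A_{\ell\tau_0}=0)\le\eta/4$. By Assumption 3, this probability is at least
$$(1-e^{-1})\,\alpha(1-\alpha)\ge\tfrac14\min(\alpha,1-\alpha).$$
This proves the claim about $\alpha$.

**Step 3.** Let $g$ survive Step 2. If $\alpha\ge1-\eta$, then $D(f,g)\le\eta$.

Otherwise $\alpha\le\eta$. On $U_f\cap U_g$ we have $(s_0,s_h)=(0,1)$, and either $A_h=1$ or $\Phi(x_0^{[0]})\ne\Phi(x_h^{[0]})$. By independence, (3) and (1),
$$J(f,g)\le\tfrac h2(\alpha+4h/\beta)\le\eta h.$$
In both cases $f$ passes the isolation test against $g$. ∎

**Lemma 4.** *Every round has fewer than $M$ leaders. If $\mu(B)\le b$ at the start of the round, then $\mu(B)\le q/4$ after Step 4.*

*Proof.* Every leader satisfies $\Pr(U_f)\ge\gamma h/4$. Two distinct leaders have $\widehat D>2\eta$ and survived Step 3, so $\Pr(U_f\cap U_g)\le3\eta h$. Each event $U_f$ implies $\Phi(x_0)\ne\Phi(x_h)$. If there were $M$ leaders, (3) and the Bonferroni inequality would give
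$$2h\ge M\gamma h/4-\tfrac32M^2\eta h\ge4h-\tfrac34h,$$
a contradiction.

A frame is added to $B$ only if some survivor disagrees with its leader there. Each such event has probability at most $3\eta$. Hence the new abstention probability is at most $b+3N\eta\le4N\eta\le q/4$. ∎

#### A.2.3. Resetting the error

**Lemma 5.** *An exact gate never fails a test in Step 5.*

*Proof.* Let $f$ be exact for $s$. It passes the noise test by Lemma 1.

Let $E$ be a piece belonging to $f$. Whenever $u_E(x_0,x_h)\ne0$, the events $f(x_0)\ne f(x_h)$ and $s_0\ne s_h$ coincide. Apply (4) with $u=u_E$ and $\psi=\mathbf 1_B$. Checking the three possible values of $u_E$ gives
$$u_E(x_0^{[0]},x_0^{[1]})\big(\mathbf 1_B(x_\tau^{[1]})-\mathbf 1_B(x_\tau^{[0]})\big)\le\sum_{a=0}^1\mathbf 1_E(x_0^{[a]})\mathbf 1_B(x_\tau^{[a]}).$$
Since $c\ge0$, we have $\Pr(s_0=s_\tau=a)\ge\beta^2$. By independence, the right side therefore has expectation at most $\beta^{-2}\Pr(x_0\in E,x_\tau\in B)$. Now use $0\le\Delta(\tau)\le h/(1+\tau)$ and stationarity. We obtain $Y(f,E,\tau)\le\theta$, so its estimate is at most $2\theta$. ∎

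The next lemma removes the exponential dependence on depth. It applies to all committees, including those that correspond to no factor.

**Lemma 6.** *If all gates pass the long-range test and $\mu(B)\le q/4$, then $\mu(B)\le b$.*

*Proof.* Suppose that one of $x,x'$ lies in $C$ and the other in a piece $E$. The two gates of $E$ agree at the first of these frames and disagree at the second. So exactly one of the two gates changes its value between $x$ and $x'$. It follows that, for all $x,x'$,
$$\mathbf 1_B(x')-\mathbf 1_B(x)=\sum_E\ \sum_{f\text{ a gate of }E}\mathbf 1\{f(x)\ne f(x')\}\,u_E(x,x').\tag{6}$$

Put $\phi(\tau)=\Pr(x_0\in B,x_\tau\in B)$. Evaluate (6) at $(x_0,x_h)$, multiply by $\mathbf 1_B(x_{h+\tau})$ and take expectations. There are at most $N$ pieces, they partition $B$, and every $Y(f,E,\tau)$ is at most $3\theta$. Hence
$$\phi(\tau)-\phi(\tau+h)\le\frac{\kappa h}{1+\tau}\,\phi(\tau)+6N\theta,\qquad\tau=0,h,\dots,H-h.\tag{7}$$
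Since $1-y\ge e^{-2y}$ on $[0,1/2]$ and $\kappa h\le1/2$,
$$\prod_{j=0}^{H/h-1}\Big(1-\frac{\kappa h}{1+jh}\Big)\ge\exp\big(-2\kappa(h+\ln(1+H))\big)\ge q.$$
Iterating (7) from $\phi(0)=\mu(B)$ gives
$$\phi(H)\ge q\,\mu(B)-6N\theta H/h.$$

On the other hand, Assumption 3 and $\mu(B)\le q/4$ give
$$\phi(H)\le\mu(B)^2+e^{-H/T}\mu(B)\le\tfrac q2\,\mu(B).$$
Combining the two bounds,
$$\mu(B)\le\frac{12N\theta H}{qh}=\frac{96NHh}{\beta q}\le b.\qquad∎$$

#### A.2.4. Proof of Theorem 1

Define *true gates* by induction on $i$. A true gate for $s^i$ applies $\Gamma_i$ and reads each argument $s^j$ from a committee that contains a true gate for $s^j$. Any unused inputs are pixels. A true gate is exact, because its input committees are unanimous on its domain and so carry the correct values.

We claim that no true gate is ever discarded or deleted, and that after round $r$:

- $\mu(B)\le b$;
- for every $i\le r$, a committee of round $r$ contains a true gate for $s^i$.

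Both statements hold for the empty network with $r=0$. Assume them after round $r-1$. The candidates of round $r$ then include true gates for $s^1,\dots,s^r$. By Lemma 3, all true candidates enter the new committees. By Lemma 4, the algorithm is not stopped, and $\mu(B)\le q/4$ after Step 4.

In Step 5, no true gate fails a test, by Lemma 5. Its input committees contain true gates and so never become empty. Thus it is not deleted recursively either.

A deletion preserves the domain and the values of every remaining committee on all frames where that committee was already defined. This follows by induction along the list of committees. So $B$ can only shrink during Step 5. When that step ends, Lemma 6 gives $\mu(B)\le b$. This proves the claim.

Properties 1 and 2 follow at $r=n$. The number of features is at most $M-1\le128T/\beta$.

For property 3, let $v$ be an output committee and let $g$ be one of its gates. Let $C'$ be the set on which the network answered at the start of the last round, and let $C''$ be the final such set. Each has measure at least $1-b$, and $v=g$ on $C'\cap C''$.

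In the last round there were exact candidates for every factor and for its complement. Apply Lemma 3 to $g$ and each of them. If one of the resulting numbers $\alpha$ is at least $1-\eta$, then $v$ equals that factor or complement with probability at least $1-\eta-b\ge1-\varepsilon$.

Otherwise, fix any factor. With probability at most $2\eta$, both $x_0^{[0]}$ and $x_0^{[1]}$ lie in $C'$ and $g$ differs on them. By (2), one of them lies outside $C'\cap C''$ with probability at most $2b/\beta\le\eta$. The total is at most $3\eta\le\varepsilon$. ∎

## B. Theoretical Analysis of the Ablations

We use one observation twice. Suppose that, over a lag $t$, each of several independent processes keeps its value with some probability and is otherwise redrawn from its stationary law. The two-time operator of each process is $pI+(1-p)\mathbb E$, where $p$ is its probability of not being redrawn. On mean-zero functions, the tensor product of these operators has norm at most the largest $p$. This bounds the correlation in Assumption 3.

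### B.1. Proof of Theorem 2

Take any circuit $F$ on $\lambda$ input bits, with $n\ge2$ gates of fan-in at most two. Let $w_1(\xi),\dots,w_n(\xi)=F(\xi)$ be its gate values in topological order.

Let the background be uniform on $\{0,1\}^\lambda$ and redrawn at Poisson rate $1/2$. Let the factors be uniform bits, each redrawn at Poisson rate $1/n$. Render
$$x=(\xi,y^1,\dots,y^n),\qquad y^i=s^i\oplus w_i(\xi).$$

The total rate of change is at most one, and each autocovariance is $e^{-t/n}/4$. By the observation above, we may take $T=n$. Each input of gate $i$ is a constant, a pixel of $\xi$, or a value $y^j\oplus s^j$ with $j<i$. Hence $s^i$ is a function of at most five pixels and earlier factors. Assumptions 1–4 hold.

In a trimmed video $\xi$ is fixed. Complementing a factor process does not change its law. So the process $(y^1,\dots,y^n)$ is independent of $\xi$, and its law does not involve $F$. The topic label is $y^n_t\oplus F(\xi)$. A labeled trimmed video can therefore be simulated at any requested times from one example $(\xi,F(\xi))$.

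If one-way functions exist, there is an efficiently computable family $F:\{0,1\}^\lambda\to\{0,1\}$ that no polynomial-time oracle algorithm can distinguish from a uniformly random function [23, 24]. Use this family, with the key wired into the gates.

Suppose that a learner as in the theorem exists. Given an oracle $O$, simulate its data with $O$ in place of $F$, and obtain a predictor $\widehat s$. On $\lambda$ fresh uniform frames $(\xi,y)$, compare $\widehat s(\xi,y)\oplus y^n$ with $O(\xi)$. Accept if the agreement is at least $0.505$.

If $O$ belongs to the family, we accept with probability at least $2/3-o(1)$. If $O$ is random, the test backgrounds are distinct and previously unqueried with probability $1-o(1)$. The comparisons are then independent fair coins, and we accept with probability $o(1)$. This contradicts pseudorandomness. ∎

**Remark.** If we keep only the last factor and render $(\xi,s\oplus F(\xi))$, then whole labeled, untrimmed videos can be simulated from examples of $F$. So Theorem 1 fails, under the same cryptographic assumption, if Assumption 4 is weakened to allow arbitrary polynomial-size decoders.

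### B.2. Proof of Theorem 3

Let $s$ be a uniform bit redrawn at Poisson rate one, and put $\rho=e^{-t}$. The background is a pair $(y^0,y^1)$ of independent uniform strings in $\{0,1\}^{d-1}$. Both strings are redrawn at the points of a stationary renewal process whose gaps have survival function $\operatorname{sech}^2(t/2)$.

The mean gap is 2, so the probability of no renewal in a window of length $t$ is
$$\pi(t)=\frac12\int_t^\infty\operatorname{sech}^2(u/2)\,du=\frac{2\rho}{1+\rho}.$$
The $w$-th video shows the string $y^{s}$ with the bit $s$ inserted at position $w$.

Flips of $s$ and renewals each occur at rate $1/2$, which gives Assumption 1. Assumptions 2 and 4 are immediate. For $t\ge2$ we have $\max\{\rho,\pi(t)\}\le2e^{-t}\le e^{-t/2}$, which gives Assumption 3 with $T=2$.

The frame $x_0$ is uniform. Independently of $x_0$, exactly one of three cases occurs.

- The factor has the same value at times $0$ and $t$, and there is no renewal. Then $x_t=x_0$. The probability is $\frac{1+\rho}2\pi(t)=\rho$.
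- The factor has the same value, and there is a renewal. Then pixel $w$ is kept and the other pixels are fresh. The probability is $\frac{1+\rho}2-\rho=\frac{1-\rho}2$.
- The factor has the opposite value. Then pixel $w$ is complemented and the other pixels are fresh. The probability is $\frac{1-\rho}2$.

The last two cases have equal probability, so together they produce an independent uniform frame. Thus $x_t$ is a copy of $x_0$ with probability $\rho$ and is otherwise independent and uniform. This law does not depend on $w$.

The output of a pair learner is therefore independent of $w$. Two distinct pixels disagree with probability $1/2$, so each feature has error below $1/4$ for at most one $w$. A list of $m$ features succeeds for at most $m$ of the $d$ choices. ∎
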